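# An elementary proof of the oracle inequality for selecting the length of a principal curve

Claude

*Autonomous unpublished manuscript*

**Abstract** – Fischer established an oracle-type inequality for a penalized least-squares choice of the length of a principal curve in a Gaussian model. Her proof combines metric entropy estimates with a general model selection theorem of Massart. We obtain the same result, with the same hypotheses and the same penalty, from the triangle inequality and the variance of the noise. The key point is that the hypotheses force the penalty to dominate this variance, up to a constant factor and the remainder term of the inequality. The constant in the risk bound is explicit, and the noise need not be Gaussian.

**Index terms** – Principal curves, model selection, oracle inequality, penalized least squares.

**AMS 2020 Mathematics Subject Classification:** 62G08, 62G05.

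## 1 Introduction

A principal curve summarizes a cloud of points in $\mathbb R^d$ by a one-dimensional object which, unlike a principal axis, is allowed to bend. The notion goes back to Hastie and Stuetzle [8], who based it on a self-consistency property. In the variational version of Kégl, Krzyżak, Linder and Zeger [9], one minimizes the mean squared distance from the data to a curve of bounded length. The bound then has to be chosen: a short curve misses the shape of the cloud, and a long one can visit every observation.

Several answers to this question have been proposed. Biau and Fischer [2] treat bounded observations with the penalization methods of Barron, Birgé and Massart [1]. Fischer [7] considers Gaussian observations and curves with prescribed endpoints, in a framework close to the one used by Caillerie and Michel [4] for simplicial complexes. More recently, Delattre and Fischer [5] have given another selection rule, which is consistent in Hausdorff distance when the noise tends to zero.

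This note concerns the main result of [7], the oracle-type inequality stated there as Theorem 2.2. The original proof, which is the only one we know of, encloses the curves of a given length in an ellipsoid, bounds the covering numbers of a product of such ellipsoids, estimates Dudley's entropy integral [6], and bounds the solution of a fixed-point equation. It concludes with Theorem 4.18 of Massart [10], which rests on Gaussian concentration and maximal inequalities.

We show that all these steps can be omitted. Fischer points out that her penalty does not vanish as the sample size grows. Our observation is that a quantitative form of this fact already yields the theorem. It suffices to combine it with the classical "basic inequality" of least squares, which compares the criterion at its minimizer with its value at a fixed competitor (see van de Geer [11], or Birgé and Massart [3]). No external result is needed.

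Section 2 describes the model, states the theorem and discusses it. The proofs are given in Section 3.

## 2 Length selection

The setting is that of [7]. The observations are

$$\mathbf X_i=\mathbf x_i^\star+\sigma\boldsymbol\xi_i,\qquad i=1,\dots,n,$$

with deterministic unknown points $\mathbf x_i^\star\in\mathbb R^d$, a known $\sigma>0$, and independent standard Gaussian vectors $\boldsymbol\xi_i$. A symbol without the index $i$ denotes the whole $n$-tuple, so that $\mathbf X=\mathbf x^\star+\sigma\boldsymbol\xi$ in $\mathbb R^{nd}$. We use the normalized norms

$$\|\mathbf u\|^2=\frac1d\sum_{j=1}^d u_j^2\quad\text{on }\mathbb R^d,\qquad \|\mathbf y\|_{nd}^2=\frac1n\sum_{i=1}^n\|\mathbf y_i\|^2\quad\text{on }\mathbb R^{nd}.$$

In particular,

$$\mathbb E\,\boldsymbol\xi=0\qquad\text{and}\qquad\mathbb E\|\boldsymbol\xi\|_{nd}^2=1.\tag{1}$$

Fix two points $F,G\in\mathbb R^d$, at distance $FG$, and a nonempty countable set $\mathcal L$ of lengths $\ell>FG$. For each $\ell\in\mathcal L$, write $\lambda=\sqrt{\ell^2-FG^2}$, and let $\mathcal F_\ell$ be a nonempty class of curves of length $\ell$ joining $F$ to $G$. If $\Gamma_{\mathbf f}$ is the range of the curve $\mathbf f$, the associated model and its approximation error are

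$$\mathcal C_\ell=\bigcup_{\mathbf f\in\mathcal F_\ell}(\Gamma_{\mathbf f})^n,\qquad d^2(\mathbf x^\star,\mathcal C_\ell)=\inf_{\mathbf y\in\mathcal C_\ell}\|\mathbf x^\star-\mathbf y\|_{nd}^2.$$

As in [7], we are given for each $\ell$ an estimator $\hat{\mathbf x}_\ell$ minimizing $\|\mathbf X-\mathbf y\|_{nd}^2$ over $\mathbf y\in\mathcal C_\ell$. A penalty $\mathrm{pen}:\mathcal L\to[0,+\infty)$ defines the criterion

$$\mathrm{crit}(\ell)=\|\mathbf X-\hat{\mathbf x}_\ell\|_{nd}^2+\mathrm{pen}(\ell).$$

When this criterion attains its minimum, $\hat\ell$ denotes any measurable choice of a minimizer, for instance the first one in a fixed enumeration of $\mathcal L$, and we set $\tilde{\mathbf x}=\hat{\mathbf x}_{\hat\ell}$.

We begin with a risk bound valid for every penalty.

**Lemma 2.1.** *If a minimizer $\hat\ell$ exists almost surely, then, for every $\ell\in\mathcal L$,*

$$\mathbb E\|\tilde{\mathbf x}-\mathbf x^\star\|_{nd}^2\le 2\,d^2(\mathbf x^\star,\mathcal C_\ell)+2\,\mathrm{pen}(\ell)+4\sigma^2.$$

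The main result follows by absorbing the term $4\sigma^2$.

**Theorem 2.1.** *Let $\kappa>0$, $c_1=16\kappa^2$ and $c_2=\pi-\ln(2\kappa\sqrt\pi)$. Let $\{w_\ell\}_{\ell\in\mathcal L}$ be real weights with $\Sigma=\sum_{\ell\in\mathcal L}e^{-w_\ell}<\infty$, and let $\eta\ge1$. Suppose that every $\ell\in\mathcal L$ satisfies*

$$\sigma\le\frac{\lambda}{4\kappa}\left[\sqrt{\ln2+\frac1d\ln\Big(\frac\ell\lambda\Big)}+\sqrt\pi\right]^{-1}\tag{2}$$

*and*

$$\mathrm{pen}(\ell)\ge\eta\sigma^2\left[c_1\left(\ln\Big(\frac{\ell^{1/d}\lambda^{1-1/d}}{\sigma}\Big)+c_2\right)+\frac{4w_\ell}{nd}\right].\tag{3}$$

*Then the penalized criterion has a minimizer $\hat\ell$, and*

$$\frac1n\sum_{i=1}^n\mathbb E\|\tilde{\mathbf x}_i-\mathbf x_i^\star\|^2\le\Big(2+\frac1{\pi\kappa^2}\Big)\left[\inf_{\ell\in\mathcal L}\big\{d^2(\mathbf x^\star,\mathcal C_\ell)+\mathrm{pen}(\ell)\big\}+\frac{\sigma^2}{nd}\,\Sigma\right].\tag{4}$$

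We make three comments on this statement.

First, it contains Theorem 2.2 of [7]. There, $\kappa$ is the absolute constant multiplying the entropy integral, and the values of $c_1$ and $c_2$ above are those indicated after that theorem. The factor $c(\eta)$ of [7] becomes an explicit constant independent of $\eta$, and the remainder involves $\Sigma$ instead of $\Sigma+1$. The factor can often be brought close to 1 (Remark 3.1).

Second, the distribution of the noise enters only through (1). The theorem therefore holds for all centered errors with this normalization, even if they are dependent or have no moment beyond the second.

Finally, the proof clarifies what the inequality says. The logarithm in (3) is used only through a constant lower bound. With nonnegative weights, the right-hand side of (4) is at least of order $\sigma^2$, which is the risk of the estimator $\mathbf X$ itself. Thus the inequality alone neither singles out the logarithmic shape of the penalty nor excludes interpolation. This does not affect the experimental evidence for that shape reported in [7]. Moreover, in fixed dimension, a term of order $\sigma^2$ is unavoidable (Remark 3.2).

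## 3 Proofs

### 3.1 Proof of Lemma 2.1

Fix $\ell\in\mathcal L$ and a deterministic $\mathbf y\in\mathcal C_\ell$. The definitions of $\hat\ell$ and $\hat{\mathbf x}_\ell$ give the basic inequality

$$\|\mathbf X-\tilde{\mathbf x}\|_{nd}^2+\mathrm{pen}(\hat\ell)\le\mathrm{crit}(\ell)\le\|\mathbf X-\mathbf y\|_{nd}^2+\mathrm{pen}(\ell).\tag{5}$$

Since $\tilde{\mathbf x}-\mathbf x^\star=(\tilde{\mathbf x}-\mathbf X)+\sigma\boldsymbol\xi$ and $\mathrm{pen}(\hat\ell)\ge0$,

$$\begin{aligned}\|\tilde{\mathbf x}-\mathbf x^\star\|_{nd}^2&\le2\|\mathbf X-\tilde{\mathbf x}\|_{nd}^2+2\sigma^2\|\boldsymbol\xi\|_{nd}^2\\&\le2\|\mathbf X-\mathbf y\|_{nd}^2+2\,\mathrm{pen}(\ell)+2\sigma^2\|\boldsymbol\xi\|_{nd}^2.\end{aligned}$$

By (1), $\mathbb E\|\mathbf X-\mathbf y\|_{nd}^2=\|\mathbf x^\star-\mathbf y\|_{nd}^2+\sigma^2$. Taking expectations, and then the infimum over $\mathbf y\in\mathcal C_\ell$, proves the lemma. □

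### 3.2 Proof of Theorem 2.1

Since $\ell\ge\lambda$, condition (2) gives $\ell^{1/d}\lambda^{1-1/d}\ge\lambda\ge4\kappa\sqrt\pi\,\sigma$. Hence

$$\ln\Big(\frac{\ell^{1/d}\lambda^{1-1/d}}{\sigma}\Big)+c_2\ge\ln2+\pi\ge\pi,$$

and, by (3), for every $\ell\in\mathcal L$,

$$\mathrm{pen}(\ell)\ge\frac{\mathrm{pen}(\ell)}{\eta}\ge16\pi\kappa^2\sigma^2+\frac{4\sigma^2w_\ell}{nd}.\tag{6}$$

Because $\Sigma<\infty$, only finitely many weights lie below any given level. By (6), the same is true of the values $\mathrm{crit}(\ell)\ge\mathrm{pen}(\ell)$. The criterion therefore attains its minimum.

Next, $-w_\ell\le e^{-w_\ell}\le\Sigma$, so that (6) implies

$$4\sigma^2\le\frac1{\pi\kappa^2}\left(\frac{\mathrm{pen}(\ell)}4+\frac{\sigma^2}{nd}\,\Sigma\right).$$

Inserting this bound in Lemma 2.1 and taking the infimum over $\ell\in\mathcal L$ gives (4). □

The two remarks below justify comments made in Section 2. They are not part of the proof.

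**Remark 3.1.** Suppose that $\hat\ell$ exists and that $\mathrm{pen}\ge K\sigma^2$ on $\mathcal L$ for some $K>1$. The inequality $(a+b)^2\le\frac K{K-1}a^2+Kb^2$ and (5) give, for $\mathbf y\in\mathcal C_\ell$,

$$\frac{K-1}K\|\tilde{\mathbf x}-\mathbf x^\star\|_{nd}^2\le\|\mathbf X-\mathbf y\|_{nd}^2+\mathrm{pen}(\ell)-K\sigma^2+(K-1)\sigma^2\|\boldsymbol\xi\|_{nd}^2.$$

The multiples of $\sigma^2$ cancel in expectation, whence

$$\mathbb E\|\tilde{\mathbf x}-\mathbf x^\star\|_{nd}^2\le\frac K{K-1}\inf_{\ell\in\mathcal L}\big\{d^2(\mathbf x^\star,\mathcal C_\ell)+\mathrm{pen}(\ell)\big\}.$$

In Theorem 2.1 with nonnegative weights, (6) allows $K=16\pi\kappa^2\eta$ whenever this number exceeds 1. For $\kappa\ge1$, the resulting factor is less than $1.03$, and there is no remainder term.

**Remark 3.2.** Let $\mathcal L=\{\ell\}$, and let $\mathcal F_\ell$ consist of a single curve which runs straight from $F$ to a point beyond $G$ and then returns to $G$. Its range is a segment. Take $\ell$ large enough for (2) to hold and for this segment to have ordinary Euclidean length at least $2\sigma$, and place every $\mathbf x_i^\star$ at its midpoint. Then $\tilde{\mathbf x}_i$ is the projection of $\mathbf X_i$ on the segment. With $Z$ a standard normal variable, it follows that, for every $n$,

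$$\mathbb E\|\tilde{\mathbf x}-\mathbf x^\star\|_{nd}^2\ge\frac{\sigma^2}d\,\mathbb P(|Z|\ge1)\ge0.3\,\frac{\sigma^2}d,$$

although $d^2(\mathbf x^\star,\mathcal C_\ell)=0$. So, for fixed $d$, $\sigma$ and $\Sigma$, an inequality of the form (4) cannot hold in general with a penalty tending to 0 as $n\to\infty$. This agrees with the discussion in [7].
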